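\documentclass[12pt]{amsart}
\usepackage{geometry,natbib,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\Veff}{V_{\mathrm{eff}}}
\newcommand{\Vcom}{V_{\mathrm{com}}}
\newcommand{\Vmin}{V_{\min}}

\title[The Price of Adjustment]{The Price of Adjustment: Sharp Variance Floors for Adjusted Odds Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Adjusting a log odds ratio for confounders is known to raise its asymptotic variance. We ask by how much the variance must rise, given only the crude $2\times2$ table and the value of the adjusted association. For the Average Adjusted Association (AAA) of Jun and Lee, we find the smallest possible efficiency bound exactly for moderate movements in a class of tables, and we find its exact asymptotic form for large movements in every table. The growth is exponential, at a rate determined by the probability that outcome and exposure agree. For a common odds ratio we solve the problem for all tables and all movements: the smallest variance is that of the best table obtained by discarding observations until the crude odds ratio equals the adjusted one. We also give closed-form solutions for randomized trials and for sequences of nested adjustments.
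\end{abstract}

\maketitle

\section{INTRODUCTION}

Studies of a binary outcome $Y$ and a binary exposure $T$ commonly report two odds ratios, a crude one and one adjusted for confounders $X$, each with a standard error. The difference between the estimates is read as a measure of how much $X$ matters. The difference between the standard errors has a known sign: \citet{RJ} showed that stratifying on a covariate cannot reduce the asymptotic variance of a common log odds ratio.

Let $\OR(x)$ be the odds ratio given $X=x$. To allow it to vary with $x$, \citet{JL} introduced the average adjusted association $\theta_0=\Exp\{\log\OR(X)\}$, derived its efficiency bound $\Veff$, and constructed double/debiased machine learning (DML) estimators that attain the bound. Both $\theta_0$ and $\Veff$ change when confounders are brought in.

In this paper we ask how the two changes are linked. \emph{If adjustment moves the association by $\Delta$ from its crude value, how small can the efficiency bound be?} We minimize over all possible confounders, of any dimension. Nothing forces a large variance in the corresponding problem for the risk difference. If $(T,X)$ determines $Y$, the bound of \citet{Hahn} is at most one, however far adjustment moves the estimate.

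For the odds ratio there is a floor, and it is exponential in $\Delta$. To illustrate, let all four crude cell probabilities be $1/4$, so that the crude variance is 16, and let $\Delta\geq0$. If the odds ratio is constant and the analyst uses this fact, the floor is $8+8e^{\Delta/2}$. If it is constant but the analyst estimates the AAA, the floor is $8+8e^{\Delta}$. If it may be heterogeneous, the floor for the AAA is still $8+8e^{\Delta}$ for $\Delta\leq\log2$, but it is asymptotic to $\tfrac32(\tfrac43\Delta e^{\Delta+1})^{2/3}$ as $\Delta\to\infty$. Thus no confounder can double the odds ratio in this table without raising the sample size needed for the AAA by half.

\paragraph{Related Literature}

The closest result is the inequality of \citet{RJ}, which corresponds to the case $\Delta=0$ of Theorem~\ref{thm:thin}. \citet{SD}, \citet{Neuhaus} and \citet{DC} evaluate changes in precision under specified covariate models. We are not aware of an earlier bound that holds for every confounder and depends sharply on the movement of the estimate. Our results resemble the inequalities of \citet{Cornfield} and \citet{DV}, which say how strong a confounder must be to produce a given movement. Here the strength is replaced by a quantity that studies already report. \citet{DAmour} show that strict overlap limits covariate imbalance. Recent work on odds ratios with machine learning \citep{JS,GD} concerns the errors in nuisance estimation and not the size of the efficiency bound.

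We use three standard ideas. Optimizing over covariates is a moment problem for posterior probabilities \citep{Kemperman,KG}. Sums of monomials can be bounded by weighted geometric means, as in geometric programming \citep{DPZ}. Finally, Hellinger transforms decrease when information is added \citep{Torgersen}.

\section{CRUDE AND ADJUSTED ASSOCIATION}

A \emph{table} is a positive vector $p=(p_{11},p_{00},p_{10},p_{01})$. Its log odds ratio and its variance in the sense of \citet{Woolf} are
\[
\vartheta(p):=\sum_j s_j\log p_j,\qquad W(p):=\sum_j\frac1{p_j},\qquad\text{where } s:=(1,1,-1,-1).
\]
Let $p_{yt}(x):=\Pr(Y=y,T=t\mid X=x)$, so that $\log\OR(x)=\vartheta\{p(x)\}$. Throughout we impose the overlap condition of \citet{JL}, with a constant that may depend on the distribution.

\begin{assumption}\label{ass}
For some $\epsilon>0$, $\min_jp_j(X)\geq\epsilon$ almost surely.
\end{assumption}

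The crude table is $\pi:=\Exp\{p(X)\}$. The crude log odds ratio $\theta_c:=\vartheta(\pi)$ is estimated with asymptotic variance $W(\pi)$. Evaluated in each of the four cells, the efficient influence function in Theorem~3.1 of \citet{JL} is $\log\OR(X)-\theta_0+s_{YT}/p_{YT}(X)$. Hence
\[
\Veff=\mathrm{Var}\{\log\OR(X)\}+\Exp[W\{p(X)\}].
\]
If the odds ratio is assumed not to depend on $x$, the efficiency bound for its logarithm is the harmonic mean \citep{Gart,TRR}
\[
\Vcom:=\bigl(\Exp[1/W\{p(X)\}]\bigr)^{-1}.
\]
We use this definition whether or not the odds ratio is constant. Always $\Vcom\leq\Veff$.

Fix $\pi$ and a value $\theta$ of the adjusted association. Relabeling $T$ changes the sign of every log odds ratio, so we may assume that $\Delta:=\theta-\theta_c\geq0$. Define
\[
\Vmin(\pi,\theta):=\inf\bigl\{\Veff:\ \Exp\{p(X)\}=\pi,\ \theta_0=\theta\bigr\}.
\]
Every value above this floor is attainable. To see this, append to $X$ a copy of $T$ that is flipped independently with probability $\eta$. The odds ratios do not change, while $\Veff$ and $\Vcom$ move continuously from their original values to infinity as $\eta$ falls from $1/2$ to $0$.

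\section{THE FLOOR FOR THE AVERAGE ADJUSTED ASSOCIATION}

Let $q:=\pi_{10}+\pi_{01}=\Pr(Y\neq T)$. A simple confounder provides a benchmark. Choose $p',p''$ with $p'+p''=q$ and $p'p''=e^{-\Delta}\pi_{10}\pi_{01}$. Then $\pi_{10}$ lies between $p'$ and $p''$, so $\pi$ is a mixture of
\begin{equation}\label{eq:two}
(\pi_{11},\pi_{00},p',p'')\quad\text{and}\quad(\pi_{11},\pi_{00},p'',p').
\end{equation}
Both tables have log odds ratio $\theta$. For the binary confounder with these strata, $\Veff$ equals
\[
V_2(\pi,\theta):=\frac1{\pi_{11}}+\frac1{\pi_{00}}+e^{\Delta}\Bigl(\frac1{\pi_{10}}+\frac1{\pi_{01}}\Bigr).
\]

\begin{theorem}\label{thm:aaa}
Let $\pi$ be any crude table and let $\theta\geq\theta_c$.
\begin{enumerate}
\item[(i)] $W(\pi)+4\Delta\leq\Vmin(\pi,\theta)\leq V_2(\pi,\theta)$. No constant larger than $4$ is valid for all $\pi$ and $\theta$.
\item[(ii)] If $\max(\pi_{11},\pi_{00})\leq q/2$ and $e^{\Delta}\leq8\pi_{10}\pi_{01}/q^2$, then $\Vmin(\pi,\theta)=V_2(\pi,\theta)$.
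\item[(iii)] Let $c:=2-q=1+\Pr(Y=T)$ and $r:=\pi_{11}/(\pi_{11}+\pi_{00})$. As $\theta\to\infty$,
\[
\Vmin(\pi,\theta)=\{1+o(1)\}\;c\left[\frac{(e\theta/c)^{2q}\,e^{\theta}}{\{r(1-r)\}^{1-q}}\right]^{1/c}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:aaa} places no restriction on heterogeneity. When $\Pr(Y=1)=\Pr(T=1)=1/2$, part (ii) covers every movement in the direction of the null by a factor of at most two. Part (iii) shows that the benchmark is never optimal for large movements, because $1/2<1/c<1$. The asymptotically optimal confounder in the proof has three values, and its log odds ratio in one stratum is about twice that in the other two. The next result shows that the saving comes from this heterogeneity.

\begin{theorem}\label{thm:hom}
Suppose that $\log\OR(X)\geq\theta\geq\theta_c$ almost surely and that
\begin{equation}\label{eq:cond}
(1-e^{-\theta})\max(\pi_{11},\pi_{00})\leq1/2.
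\end{equation}
Then $\Veff\geq V_2(\pi,\theta)$, and the confounder in \eqref{eq:two} attains equality.
\end{theorem}

Condition \eqref{eq:cond} holds for all $\theta$ if either $\Pr(Y=1)$ or $\Pr(T=1)$ is $1/2$. It holds for all tables if $\theta\leq\log2$.

\section{THE FLOOR FOR A COMMON ODDS RATIO}

\subsection{Arbitrary Confounders}

One could raise a crude odds ratio without any confounder, by discarding observations from the cells with $Y\neq T$. The least costly way to do so is described by
\[
\Phi(a,b,\Delta):=\min\Bigl\{\frac1{a'}+\frac1{b'}:\ 0<a'\leq a,\ 0<b'\leq b,\ a'b'=e^{-\Delta}ab\Bigr\}.
\]
The minimizer reduces the larger cell until the two are equal and then reduces both together. Thus, for $a\leq b$,
\[
\Phi(a,b,\Delta)=
\begin{cases}
1/a+e^{\Delta}/b&\text{if }e^{\Delta}\leq b/a,\\
2e^{\Delta/2}/\sqrt{ab}&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:thin}
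Let $\pi$ be any crude table. If $\log\OR(X)\geq\theta\geq\theta_c$ almost surely, then
\begin{equation}\label{eq:thin}
\Vcom\geq\frac1{\pi_{11}}+\frac1{\pi_{00}}+\Phi(\pi_{10},\pi_{01},\Delta).
\end{equation}
The right-hand side is the infimum of $\Vcom$ over all confounders with crude table $\pi$ and common log odds ratio $\theta$.
\end{theorem}

In words, adjustment loses at least as much information as the best way of reaching the same odds ratio by discarding data, and some confounders lose arbitrarily little more. The inequality does not require a constant odds ratio. With $\theta=0>\theta_c$, it gives the minimal price of Simpson's paradox.

\subsection{Randomized Trials}

Now let $T$ be independent of $X$. Write $\omega:=\Pr(T=1)$ and $\mu_t:=\Pr(Y=1\mid T=t)$, and suppose that $\mu_1>\mu_0$. Although there is no confounding, a common conditional log odds ratio generally exceeds $\theta_c$ \citep{GWP,NJ}. Randomization restricts the covariates, so the floor is different.

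\begin{theorem}\label{thm:rct}
Let $\theta>\theta_c$, $z_1:=e^{-\theta/2}\mu_1/\mu_0$ and $z_2:=e^{\theta/2}(1-\mu_1)/(1-\mu_0)$. Over all covariates that are independent of $T$ and have common log odds ratio $\theta$,
\[
\inf\Vcom=\frac{2\sinh(\theta/2)}{\mu_1-\mu_0}\ \min_{z_1\leq z\leq z_2}\Bigl(\frac z{1-\omega}+\frac1{\omega z}\Bigr).
\]
If $\omega=1/2$, then over the same covariates
\[
\min\Veff=\frac{4\sinh\theta}{\mu_1-\mu_0}-8\sinh^2(\theta/2).
\]
\end{theorem}

The minimizing $z$ is the point of $[z_1,z_2]$ nearest to $\sqrt{(1-\omega)/\omega}$. The first infimum is approached by a covariate that separates out subjects whose outcome is nearly certain in both arms and leaves everyone else in one stratum. Exchanging $Y$ and $T$ gives the retrospective version, which applies when matching makes $Y$ independent of $X$.

\section{FURTHER DISCUSSIONS}

\subsection{Confounders That Cancel}

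Confounders are often added in stages, and a later stage may undo an earlier one. The lost precision is not recovered. Let $X_{(0)}$ be constant, let each $X_{(k-1)}$ be a function of $X_{(k)}$, and let $X_{(K)}=X$. Let $\theta_{(k)}$ be the AAA given $X_{(k)}$, so that $\theta_{(0)}=\theta_c$. Let $A$ be the sum of the increases in this sequence and $B$ the sum of the sizes of the decreases.

\begin{theorem}\label{thm:nest}
We always have $\Veff\geq W(\pi)+4(A+B)$. If the odds ratio given $X_{(k)}$ is constant for each $k$, then
\[
\Vcom\geq\Phi(\pi_{11},\pi_{00},B)+\Phi(\pi_{10},\pi_{01},A).
\]
For every $\pi$ and all real $\theta_{(1)},\dots,\theta_{(K)}$, the right-hand side is the infimum of $\Vcom$ over such confounders.
\end{theorem}

\subsection{Stratification vs.\ Extrapolation}

Theorem~\ref{thm:thin} has an exact finite-sample consequence. Fit a logistic regression of $Y$ on $T$ and stratum dummies. Suppose that every stratum contains both exposure levels and that the maximum likelihood estimate is finite. The fitted tables $\hat n_k$ then have a common log odds ratio $\hat\theta$, and by the score equations they sum to the observed crude table. The usual squared standard error is $\{\sum_k1/W(\hat n_k)\}^{-1}$. It therefore satisfies \eqref{eq:thin} with counts in place of $\pi$ and $\hat\theta$ in place of $\theta$, whether or not the model is correct.

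A logistic regression that is linear in a continuous covariate can fall below the floor. Let $U=Y+\xi$, where $\xi$ is standard normal and independent of $(Y,T)$, and let $X=U-\Delta T$. The log odds of $Y$ given $(T,U)$ are a constant plus $\theta_cT+U$, so $\log\OR(X)=\theta_c+\Delta$. The fitted coefficient of $T$ given $X$ is $\hat\beta_T+\Delta\hat\beta_U$, where $(\hat\beta_T,\hat\beta_U)$ comes from the regression on $(T,U)$ and has a law free of $\Delta$. Its asymptotic variance is thus quadratic in $\Delta$. Yet \eqref{eq:thin}, whose proof needs only positive cells, shows that $\Vcom$ is exponential. A reported standard error below the floor therefore indicates precision that no stratified fit could supply.

\section{NUMERICAL ILLUSTRATIONS}

For the uniform crude table and common odds ratios of $2$, $4$ and $10$, the floors for $\Vcom$ are $19.3$, $24$ and $33.3$. The floors for $\Veff$ are $24$, $40$ and $88$, against a crude variance of $16$.

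The price can be much lower when one cell is far larger than its diagonal partner. The income data of \citet{JL} have counts $(524,\,10533,\,397,\,6362)$, a crude log odds ratio of $0.78$ and a standard error of $0.068$. Reducing the second count to about $4820$ removes the association and raises the standard error only to $0.069$. By Theorem~\ref{thm:thin}, a confounder could explain away this association with almost no loss of precision for the common odds ratio.

\section{CONCLUSIONS}

The crude table and the adjusted association together limit the precision of the adjusted estimate. For a common odds ratio we have found the limit exactly, in observational studies and in trials. For the AAA with unrestricted heterogeneity we have found it on the range in Theorem~\ref{thm:aaa}(ii) and asymptotically for every table. We do not have a closed form in the remaining cases, and we have not located the point at which heterogeneous confounders become cheaper than \eqref{eq:two}.

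\appendix
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs of Theorems}

Inside expectations, $p$ means $p(X)$. We write $Q:=p_{10}+p_{01}$, $D:=p_{11}+p_{00}$ and $\phi(t):=t-1-\log t\geq0$.

\bigskip\noindent
\textbf{Proof of Theorem \ref{thm:aaa}: }

\subsubsection*{Part (i)}
We show that $W-4\vartheta$ is convex on the open probability simplex. Its Hessian in $\mathbb R^4$ is diagonal, with entries $h_j=(2+4s_jp_j)/p_j^3$. There is nothing to prove unless some $h_j<0$, in which case $s_j=-1$ and $x:=p_j>1/2$. For $i\neq j$ we then have $2+4s_ip_i\geq4x-2>0$, so
\[
\sum_{i\neq j}\frac1{h_i}\leq\frac{(1-x)^3}{4x-2}<\frac{x^3}{4x-2}=\frac1{|h_j|}.
\]
If $\sum_id_i=0$, the Cauchy--Schwarz inequality gives $|h_j|d_j^2\leq\sum_{i\neq j}h_id_i^2$. This proves convexity, and Jensen's inequality yields $\Veff\geq\Exp W(p)\geq W(\pi)+4\Delta$.

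The upper bound follows from \eqref{eq:two}. The ratio $\{V_2-W(\pi)\}/\Delta$ tends to $4$ as $\Delta\to0$ and $\pi_{10}=\pi_{01}\to1/2$, so the constant is best possible.

\subsubsection*{Part (ii)}
Let $\lambda:=e^{\Delta}q/(\pi_{10}\pi_{01})$, so that $V_2=1/\pi_{11}+1/\pi_{00}+\lambda$ and $\lambda q\leq8$. Put
\[
x:=\frac{p_{11}}{\pi_{11}},\qquad y:=\frac{p_{00}}{\pi_{00}},\qquad t:=\frac Qq,\qquad u:=\frac{Q}{\lambda p_{10}p_{01}}.
\]
The variables $x,y,t$ have mean one, and $\vartheta(p)-\theta=\log(xyu/t)$ has mean zero. Therefore $\Exp u-1=\Exp\{\phi(x)+\phi(y)+\phi(u)-\phi(t)\}$. With $\chi(x):=x+1/x-2$, we obtain
\begin{equation}\label{eq:id}
\frac{\Exp W(p)-V_2}{\lambda}
=\Exp\Bigl\{\phi(x)+\frac{\chi(x)}{\lambda\pi_{11}}+\phi(y)+\frac{\chi(y)}{\lambda\pi_{00}}+\phi(u)-\phi(t)\Bigr\}.
\end{equation}
The hypotheses give $\lambda\pi_{11}\leq4$, $\lambda\pi_{00}\leq4$ and $u\geq4/(\lambda Q)\geq1/(2t)$.

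The function $\phi+\chi/4$ is convex with its minimum at one. The numbers $1+2\pi_{11}(x-1)/q$ and $1+2\pi_{00}(y-1)/q$ lie between $1$ and $x$ and between $1$ and $y$, respectively, and their average is $2-t$. Hence $0<t<2$, and the integrand in \eqref{eq:id} is at least
\[
N(t):=2\phi(2-t)+\tfrac12\chi(2-t)+\phi\bigl(\max\{1,1/(2t)\}\bigr)-\phi(t).
\]
It remains to check that $N\geq0$. For $t\geq1$ this follows from $\phi(2-t)\geq\phi(t)$.

On $[1/2,1]$, $N''(t)=2(2-t)^{-2}+(2-t)^{-3}-t^{-2}$ is increasing, so $N$ is first concave and then convex. Since $N(1)=N'(1)=0$, it is nonnegative on the convex part. Since $N(1/2)=19/12-\log(9/2)>0.07$, it is nonnegative on the concave part too.

On $(0,1/2]$, the function $\phi\{1/(2t)\}-\phi(t)$ has second derivative $t^{-3}-2t^{-2}\geq0$, so $N$ is convex. As $N'(1/2)=1/18$, we get $N(t)\geq N(1/2)-1/36>0$. Thus $\Veff\geq\Exp W(p)\geq V_2$.

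\subsubsection*{Part (iii)}
Define
\[
G(\ell):=c\ell-2q\log(e\ell)+(1-q)\log\{r(1-r)\}.
\]
Since $G'(\ell)\to c$, the function $G$ has an inverse on large arguments, and $G^{-1}(\theta)/\theta\to1/c$. The assertion is equivalent to $\Vmin=\{1+o(1)\}\,c\exp\{G^{-1}(\theta)\}$.

\textit{Step 1: lower bound.} For $\ell\geq1$, let $b:=\ell+1+2\log\ell$. Define the linear function
\[
J(p):=D\log\{r(1-r)\}+\frac{p_{11}}r+\frac{p_{00}}{1-r}-2D,
\]
which satisfies $J(\pi)=(1-q)\log\{r(1-r)\}$. Let $p_-\leq p_+$ be $p_{10}$ and $p_{01}$ in increasing order. Because $-\log x-e^{-\ell}/x=\ell-1-\phi(e^{-\ell}/x)$,
\begin{equation}\label{eq:pt}
\vartheta(p)-e^{-\ell}W(p)\leq2\ell-2-bQ+J(p)+R_\ell(p),
\end{equation}
where
\[
R_\ell(p):=\log(p_{11}p_{00})+bQ-J(p)-\phi(e^{-\ell}/p_-)-\phi(e^{-\ell}/p_+).
\]
We claim that $R_\ell\leq o(1)$ uniformly on the simplex as $\ell\to\infty$.

Applying $\log x\leq x-1$ to $p_{11}/r$ and $p_{00}/(1-r)$ gives
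\[
\log(p_{11}p_{00})\leq J(p)+Q[\log\{r(1-r)\}-2]\leq J(p).
\]
So $R_\ell\leq b/\ell^2$ if $Q\leq\ell^{-2}$.

Suppose instead that $Q>\ell^{-2}$. Using $p_{11}p_{00}\leq D^2/4$, $\phi(e^{-\ell}/p_+)\geq\ell-1+\log p_+$ and $bQ\leq b-\ell D$, we find
\begin{equation}\label{eq:R}
R_\ell(p)\leq-2\phi(D\ell/2)-\phi(e^{-\ell}/p_-)-\log p_+-J(p).
\end{equation}
Here $-\log p_+\leq\log(2\ell^2)$ and $J(p)=O(D)$. If $R_\ell(p)\geq0$, both $\phi$ terms in \eqref{eq:R} must be $O(\log\ell)$. This forces $D=O(\ell^{-1}\log\ell)$ and $p_-=O(\ell^2e^{-\ell})$, with constants depending only on $r$. Then $p_+=1-o(1)$ and $J(p)=o(1)$, so \eqref{eq:R} proves the claim.

For any distribution with crude table $\pi$ and $\theta_0=\theta$, define $\ell$ by $\Veff=ce^{\ell}$. By part (i), $\ell\to\infty$ uniformly as $\theta\to\infty$. Take expectations in \eqref{eq:pt} and use $e^{-\ell}\Exp W(p)\leq c$. This gives $\theta\leq G(\ell)+o(1)$, and hence $\ell\geq G^{-1}(\theta)-o(1)$.

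\textit{Step 2: upper bound.} For large $\ell$, let $\delta:=e^{-\ell}$ and take three strata with tables
\begin{gather*}
\bigl((1-2\delta)r',\ (1-2\delta)(1-r'),\ \delta,\ \delta\bigr),\\
(1/\ell,\ 1/\ell,\ 1-2/\ell-\delta,\ \delta),\qquad(1/\ell,\ 1/\ell,\ \delta,\ 1-2/\ell-\delta).
\end{gather*}
Give the second and third the probabilities $(\pi_{10}-\delta)/(1-2/\ell-2\delta)$ and $(\pi_{01}-\delta)/(1-2/\ell-2\delta)$. These reproduce $\pi_{10}$ and $\pi_{01}$, and their sum is $q+2q/\ell+O(\ell^{-2})$. Choose $r'$ to reproduce $\pi_{11}$. Then the crude table is $\pi$ and $r'\to r$.

The log odds ratio is $2\ell+\log\{r(1-r)\}+o(1)$ in the first stratum and $\ell-2\log\ell+o(1)$ in the others. Thus $\theta_0=G(\ell)+o(1)$, $\mathrm{Var}\{\vartheta(p)\}=O(\ell^2)$ and $\Exp W(p)=\{c+o(1)\}e^{\ell}$. Since $\theta_0$ is continuous in $\ell$, every large $\theta$ is obtained. \qed

\bigskip\noindent
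\textbf{Proof of Theorem \ref{thm:hom}: }
Let $k:=1-e^{-\theta}$. If $\vartheta(p)\geq\theta$, then
\[
W(p)=\frac{D+e^{\vartheta(p)}Q}{p_{11}p_{00}}\geq H(p):=e^{\theta}\,\frac{1-kp_{11}-kp_{00}}{p_{11}p_{00}}.
\]
As $H(\pi)=V_2(\pi,\theta)$, it suffices to show that $\Exp H(p)\geq H(\pi)$. If $k\leq0$, then $H$ is a sum of convex functions and we are done.

If $k>0$, then $H(p)=e^{\theta}k^2f(kp_{11},kp_{00})$, where $f(x,y):=z/(xy)$ and $z:=1-x-y$. Let $g(x):=1/x$ for $x\leq1/2$ and $g(x):=4(1-x)$ for $x\geq1/2$. This function is continuously differentiable and at most $1/x$. On the triangle $x,y,z>0$, set $\tilde f(x,y):=z\,g(x)g(y)\leq f(x,y)$.

Where $x,y\leq1/2$, we have $\tilde f=(1/x-1)(1/y-1)-1$. This is convex because $\log(1/x-1)$ is convex on $(0,1/2]$. Where $x\geq1/2$, we have $\tilde f=4z+4z^2/y$, which is convex, and the case $y\geq1/2$ is symmetric. Along any segment $\tilde f$ is therefore piecewise convex and continuously differentiable, so it is convex on the triangle. By \eqref{eq:cond}, $\tilde f=f$ at $(k\pi_{11},k\pi_{00})$. Jensen's inequality for $\tilde f$ completes the proof. \qed

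\bigskip

The following lemma supplies covariates that imitate the discarding of observations.

\begin{lemma}\label{lem}
Fix a cell $j$ and $\rho\in(0,1)$. For each $\eta\in(0,1)$ there are positive probability mass functions $f_i$ on $\{0,1\}$, one for each cell $i$, such that
\[
\sum_is_i\log f_i(z)=s_j\log\rho\qquad\text{for }z=0,1.
\]
As $\eta\to0$, $f_j(0)\to\rho$ and $f_i(0)\to1$ for $i\neq j$.
\end{lemma}

\begin{proof}
At $\zeta=0,\eta,1$, the quadratic $\zeta^2-(1-\rho+2\rho\eta)\zeta+\rho\eta^2$ takes the values $\rho\eta^2$, $-(1-\rho)\eta(1-\eta)$ and $\rho(1-\eta)^2$. It therefore has roots $0<\zeta_-<\eta<\zeta_+<1$, which satisfy $\zeta_+\zeta_-=\rho\eta^2$ and $(1-\zeta_+)(1-\zeta_-)=\rho(1-\eta)^2$. Let $f_i(1)$ be $\zeta_+$ for $i=j$, $\zeta_-$ for the other cell with the sign $s_j$, and $\eta$ for the remaining two. As $\eta\to0$, $\zeta_-\to0$ and $\zeta_+\to1-\rho$.
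\end{proof}

Suppose that we append a covariate with law $f_i$ in cell $i$, conditionally independent of the earlier covariates given $(Y,T)$. By the Bayes rule, this adds exactly $s_j\log\rho$ to the log odds ratio of every stratum. We call this \emph{thinning cell $j$ by $\rho$}. Thinning by $1$ means appending nothing.

\bigskip\noindent
\textbf{Proof of Theorem \ref{thm:thin}: }
Let $m$ be the table obtained from $\pi$ by replacing $(\pi_{10},\pi_{01})$ with the minimizer in $\Phi(\pi_{10},\pi_{01},\Delta)$. Then $\vartheta(m)=\theta$, and the right-hand side of \eqref{eq:thin} is $W(m)$. Put $w_j:=1/\{m_jW(m)\}$, $\tau:=\min(w_{10},w_{01})$ and $w':=w+\tau s$. Both $w$ and $w'$ are probability vectors. If $m_j<\pi_j$, then $m_j=\max(m_{10},m_{01})$, so $w_j=\tau$ and $w_j'=0$.

If $\vartheta(p)\geq\theta$, two uses of the weighted arithmetic--geometric mean inequality give
\begin{equation}\label{eq:amgm}
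\frac{W(m)}{W(p)}\leq\prod_j\Bigl(\frac{p_j}{m_j}\Bigr)^{w_j}
=e^{-\tau\{\vartheta(p)-\theta\}}\prod_j\Bigl(\frac{p_j}{m_j}\Bigr)^{w_j'}
\leq\sum_jw_j'\frac{p_j}{m_j}.
\end{equation}
The last expression has expectation $\sum_jw_j'\pi_j/m_j=1$. This proves \eqref{eq:thin}.

For sharpness, thin each cell $j\in\{10,01\}$ by $m_j/\pi_j$. The resulting $X$ satisfies Assumption~\ref{ass} and has common log odds ratio $\theta$. Let $m^\eta$ be the table of joint probabilities of the four cells and the event that all appended covariates are zero. Since $1/W$ is homogeneous of degree one, this stratum contributes $1/W(m^\eta)$ to $\Exp\{1/W(p)\}$. Hence $\Vcom\leq W(m^\eta)$, and $m^\eta\to m$ as $\eta\to0$ by Lemma~\ref{lem}. \qed

\bigskip\noindent
\textbf{Proof of Theorem \ref{thm:rct}: }
Let $M_t:=\Pr(Y=1\mid T=t,X)$, so that $\Exp M_t=\mu_t$ by independence. Put $v_t:=M_t(1-M_t)$, $\alpha:=e^{-\theta/2}$ and $Z:=\sqrt{v_1/v_0}$. A common log odds ratio $\theta$ implies
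\[
M_1-M_0=2\sinh(\theta/2)\sqrt{v_0v_1},\qquad Z=\alpha\frac{M_1}{M_0}=\frac1\alpha\,\frac{1-M_1}{1-M_0}.
\]
Also $W(p)=1/(\omega v_1)+1/\{(1-\omega)v_0\}$. Therefore
\begin{equation}\label{eq:rct}
\frac{2\sinh(\theta/2)}{\Vcom}=\Exp\{(M_1-M_0)g(Z)\},\qquad g(z):=\Bigl(\frac z{1-\omega}+\frac1{\omega z}\Bigr)^{-1}.
\end{equation}
The function $g$ increases up to $z_*:=\sqrt{(1-\omega)/\omega}$ and decreases afterwards. We must bound \eqref{eq:rct} by $(\mu_1-\mu_0)\max_{[z_1,z_2]}g$. This is immediate if $z_*\in[z_1,z_2]$.

Suppose that $z_*<z_1$. For $z\geq\alpha$, let $h(z):=(z-\alpha)g\{\max(z,z_*)\}$. This function is continuously differentiable, and it is linear for $z\leq z_*$. For $z>z_*$,
\[
h''(z)=-2(1-\omega)\,\frac{\alpha z(z^2-3z_*^2)+z_*^2(3z^2-z_*^2)}{(z^2+z_*^2)^3}.
\]
The numerator is affine in $\alpha\in[0,z]$. It is positive at $\alpha=0$ and equals $z^4-z_*^4>0$ at $\alpha=z$. So $h$ is concave. Under the weights $M_0/\mu_0$ the mean of $Z$ is $z_1$, and Jensen's inequality gives
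\[
\Exp\{(M_1-M_0)g(Z)\}\leq\Exp\{M_0h(Z)\}/\alpha\leq\mu_0h(z_1)/\alpha=(\mu_1-\mu_0)g(z_1).
\]
The case $z_*>z_2$ follows by relabeling both $Y$ and $T$, which replaces $Z,z_*,z_1,z_2$ with $1/Z,1/z_*,1/z_2,1/z_1$.

For sharpness, let $\mathcal C$ be the curve of risk pairs with log odds ratio $\theta$. It runs from $(0,0)$ to $(1,1)$, and $Z$ takes every value in $(\alpha,1/\alpha)$ along it. Note that $\alpha<z_1<z_2<1/\alpha$. Fix $z\in(z_1,z_2)$ and let $(m_0,m_1)\in\mathcal C$ have $Z=z$. The inequalities $\mu_1>\mu_0$ and $z_1<z<z_2$ say that $(\mu_0,\mu_1)$ is interior to the triangle with vertices $(0,0)$, $(1,1)$ and $(m_0,m_1)$. It stays interior when the first two vertices are replaced by nearby points of $\mathcal C$, and its barycentric coordinates then define an admissible covariate with three values. As these two points approach the ends of $\mathcal C$, \eqref{eq:rct} tends to $(\mu_1-\mu_0)g(z)$. Optimizing over $z$ proves the first assertion.

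Finally, let $\omega=1/2$ and let $L$ be the average of the logits of $M_0$ and $M_1$. Then
\[
W(p)=8+8\cosh L\cosh(\theta/2),\qquad M_1-M_0=\frac{\sinh(\theta/2)}{\cosh L+\cosh(\theta/2)}.
\]
Eliminating $L$ gives $W(p)=4\sinh\theta/(M_1-M_0)-8\sinh^2(\theta/2)$, and Jensen's inequality gives the lower bound. Since $0<\theta_c<\theta$, the line of slope one through $(\mu_0,\mu_1)$ meets $\mathcal C$ on both sides of that point. A mixture of the two intersections has constant $M_1-M_0$ and attains the bound. \qed

\bigskip\noindent
\textbf{Proof of Theorem \ref{thm:nest}: }
The tables $p^{(k)}$ given $X_{(k)}$ form a martingale. The function $W-4\vartheta$ is convex by the proof of Theorem~\ref{thm:aaa}(i), and so is $W+4\vartheta$ by relabeling $T$. Hence $\Exp W(p^{(k)})-\Exp W(p^{(k-1)})\geq4|\theta_{(k)}-\theta_{(k-1)}|$. Summing over $k$ proves the first assertion.

For the second, let $m$ consist of the minimizers in $\Phi(\pi_{11},\pi_{00},B)$ and $\Phi(\pi_{10},\pi_{01},A)$. Put $w_j:=1/\{m_jW(m)\}$, $\tau_+:=\min(w_{10},w_{01})$ and $\tau_-:=\min(w_{11},w_{00})$. A reduced cell has the smallest weight in its pair, so
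\begin{equation}\label{eq:mw}
\prod_jm_j^{w_j}=e^{-\tau_+A-\tau_-B}\prod_j\pi_j^{w_j}.
\end{equation}
For a probability vector $v$, let $H_k(v):=\Exp\prod_j(p_j^{(k)})^{v_j}$. Weighted geometric means are concave, so $H_k(v)\leq H_{k-1}(v)$. For $-\tau_-\leq t\leq\tau_+$, the vector $w+ts$ is a probability vector, and constancy of the odds ratio gives $H_k(w+ts)=e^{t\theta_{(k)}}H_k(w)$. Therefore
\[
H_k(w)\leq e^{-t(\theta_{(k)}-\theta_{(k-1)})}H_{k-1}(w).
\]
Take $t=\tau_+$ at each increase and $t=-\tau_-$ at each decrease. By \eqref{eq:mw}, $H_K(w)\leq\prod_jm_j^{w_j}$. The first inequality in \eqref{eq:amgm} holds for every table $p$ and for the present $m$ and $w$. Taking its expectation gives $\Vcom\geq W(m)$.

For sharpness, at a stage that increases the log odds ratio by $\delta$, thin each $j\in\{10,01\}$ by $(m_j/\pi_j)^{\delta/A}$. At a stage that decreases it by $\delta$, thin each $j\in\{11,00\}$ by $(m_j/\pi_j)^{\delta/B}$. The common log odds ratios are exactly as prescribed. As in the proof of Theorem~\ref{thm:thin}, the stratum in which all appended covariates are zero shows that $\limsup_{\eta\to0}\Vcom\leq W(m)$. \qed

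\end{document}
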